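\documentclass[11pt]{article}
\usepackage{times,amsmath,amsfonts,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Op}{O_{\prec}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\begin{document}
\title{\textbf{Higher-Order Accuracy of a Full-Sample Bootstrap for M-estimates from Unstable AR($p$) Processes with Infinite Variance Innovations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For M-estimates in an autoregression with multiple unit roots and infinite variance, the bootstrap has been justified only to first order, with resample size $m=o(n)$. We show that for symmetric innovations one can take $m=n$ by resampling the signs of the residuals, and that this gives higher-order accuracy. Let $\alpha\in(0,2]$ be the index of stability, $a_n$ the norming constants and $\delta_n=\sqrt n/a_n$. With $k$ levels of resampling, the coverage error is $O(\delta_n^{-\eta}(\delta_n^{k+1}+n^{-1/2}))$ for every $\eta>0$, uniformly over all AR($p$) models with roots on or near the unit circle. Thus a nearly root-$n$ rate is attainable for every $\alpha<2$. In contrast, for two basic unit root models and $1<\alpha<2$, the normal approximation has error of exact order $\delta_n$, and the $m$ out of $n$ bootstrap with $m=o(n/\log n)$ has error of the larger exact order $\delta_m$.
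\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be observations from the AR($p$) model
\begin{align}\label{model}
\phi(B)X_t=\epsilon_t,\qquad \phi(z)=1-\phi_1z-\cdots-\phi_pz^p,
\end{align}
with backward shift $B$ and $X_t=0$ for $t\le0$. The innovations are independent and identically distributed (i.i.d.), have infinite variance, and are attracted to a symmetric stable law of index $0<\alpha\le2$. The function
$$Q(x)=\E\min(\epsilon_1^2/x^2,1)$$
is then regularly varying with index $-\alpha$. We define $a_n$ by $nQ(a_n)=1$ and put
$$\delta_n=\sqrt n/a_n=\{\E\min(\epsilon_1^2,a_n^2)\}^{-1/2}.$$
The partial sum process divided by $a_n$ converges to a symmetric stable process $S(\cdot)$. The sequence $\delta_n$ decreases to zero and is regularly varying with index $1/2-1/\alpha$.

Write $\phi=(\phi_1,\ldots,\phi_p)^T$ and $Y_t=(X_{t-1},\ldots,X_{t-p})^T$. For a convex loss $\rho$, the M-estimate $\hat\phi$ is a measurably chosen minimizer of
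$$\sum_{t=1}^n\rho(X_t-\beta^TY_t),\qquad\beta\in\mathbb R^p.$$
Its limit theory is due to Knight (1989) for the random walk, where the self-normalized estimate is asymptotically normal, to Davis, Knight and Liu (1992) for stationary models, and to Sohrabi and Zarepour (2015) for models with all roots on the unit circle.

Davis and Wu (1997) justify the bootstrap with resample size $m=o(n)$ in the stationary case, and Moreno and Romo (2012) study bootstrap unit root tests based on M-estimates. Our starting point is the note of Sohrabi and Zarepour (2016). Its main result is the consistency of the $m=o(n)$ bootstrap for $\phi(z)=(1-z)^2$; an extension to AR($p$) is outlined in Sohrabi and Zarepour (2015). Another approach, going back to LePage (1992), keeps the magnitudes of the residuals and resamples their signs. Cavaliere, Georgiev and Taylor (2016, 2018) apply it to least squares statistics under infinite variance, and Cavaliere and Georgiev (2020) give a general theory of such conditional bootstraps. These are first-order results. Park (2003) obtains refinements for unit root tests, but with finite moments and with the unit root imposed on the bootstrap series. We know of no earlier rate for the coverage error in the present problem.

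In this paper we resample signs and generate series of full length from the fitted model. Theorem \ref{main} strengthens the result of Sohrabi and Zarepour (2016) in three ways. It needs no choice of $m$ and no knowledge of $a_n$. It is uniform over all orders of multiplicity and all positions of real or complex roots within $O(1/n)$ of the unit circle. Above all, it shows that each level of resampling gains a factor of essentially $\delta_n$ in the coverage error, down to $n^{-1/2}$. Theorem \ref{lower} shows that the existing methods do not have this accuracy. For $\alpha=3/2$, ignoring factors $n^{o(1)}$, the errors in the models of Theorem \ref{lower} are as follows.
\begin{center}
\begin{tabular}{cccc}
$m$ out of $n$ & normal & sign bootstrap & double sign bootstrap\\ \hline
$m^{-1/6}$ & $n^{-1/6}$ & at most $n^{-1/3}$ & at most $n^{-1/2}$
\end{tabular}
\end{center}
In return we assume symmetry for every $\alpha$ and a bounded odd score, and for $\alpha=2$ we need the variance to be infinite. No density or Cram\'er condition is imposed.

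Section 2 develops the distribution theory of M-estimates given the magnitudes of the innovations. Section 3 describes the bootstrap and proves the main theorem. Section 4 contains the comparison with the normal approximation and the $m$ out of $n$ bootstrap.

\section{Conditional Asymptotic Theory for M-Estimates in Unstable AR($p$) Processes}
Fix $p\ge1$, $A\ge0$ and an integer $k\ge0$. The vector $\phi$ may depend on $n$.
\begin{assumption} (A1)
The $\epsilon_t$ are i.i.d. and symmetric, $\E\epsilon_1^2=\infty$, and their law is attracted to a stable law of index $0<\alpha\le2$.
\end{assumption}
\begin{assumption} (A2)
The loss $\rho$ is even, convex and twice differentiable, and $\psi=\rho'$ is bounded.
\end{assumption}
\begin{assumption} (A3)
The derivative $\psi'$ is Lipschitz and $\tau=\E\psi'(\epsilon_1)>0$.
\end{assumption}
\begin{assumption} (A4)
$\phi(z)=\prod_{i=1}^p(1-\varrho_iz)$, where $e^{-A/n}\le|\varrho_i|\le e^{A/n}$ for all $i$.
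\end{assumption}
\noindent It follows that $\psi'$ is bounded and $\sigma^2=\E\psi^2(\epsilon_1)>0$. Fix $M$ with $\sigma_M^2=\E\psi^2(\epsilon_1)I(|\epsilon_1|<M)>0$. With residuals $e_t=X_t-\hat\phi^TY_t$, put $\hat\tau=n^{-1}\sum\psi'(e_t)$ and $\hat\sigma^2=n^{-1}\sum\psi^2(e_t)$. For $c\in\mathbb R^p\setminus\{0\}$, the studentized statistic is
\begin{align}\label{T}
T=\frac{\hat\tau\,c^T(\hat\phi-\phi)}{\hat\sigma\{c^T(\sum_tY_tY_t^T)^{-1}c\}^{1/2}},
\end{align}
and $T=0$ if this is undefined.

We abbreviate $a=a_n$, $\delta=\delta_n$ and $\ell=\lceil\log^2\delta\rceil$. The Euclidean, operator and $L^q$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$, and $C$ is a constant that may change from line to line. A quantity is \emph{negligible} if it is $O(\delta^\nu)$ for every $\nu$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Adapting the notation of Erd\H os, Knowles and Yau (2013), we write $Y\prec\zeta$ or $Y=\Op(\zeta)$ if, for every $\eta>0$, $|Y|\le\delta^{-\eta}\zeta$ w.o.p. All such statements are uniform in $\phi$, $c$ and any other parameters or conditioning values.

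We use the following elementary facts without comment. If $\|Y\|_q\prec\zeta$ for all $q$, then $Y\prec\zeta$. The converse holds if $1/\zeta$ and each moment of $Y$ are bounded by powers of $1/\delta$, and the bound then passes to conditional expectations. By a diagonal argument, $Y\prec\zeta$ implies $|Y|\le\Omega\zeta$ w.o.p. for some nonrandom $\Omega\prec1$. A statement made ``for $|\xi|\prec1$'' holds uniformly on $|\xi|\le\Omega$ for every such $\Omega$. Sums over $t$ are bounded in $L^q$, by Minkowski's inequality or, for martingale differences $d_t$ and $q\ge2$, by Burkholder's inequality
$$\Big\|\sum d_t\Big\|_q\le C_q\Big\|\Big(\sum d_t^2\Big)^{1/2}\Big\|_q\le C_q\Big(\sum\|d_t\|_q^2\Big)^{1/2}.$$

The tails of $\epsilon_1$ enter only through the following bounds, valid for some fixed $j_0$ and large $n$:
\begin{align}\label{tail}
\begin{gathered}
nQ(a)\le2,\qquad nQ(j^{-2/\alpha}a)\ge16j\quad(j_0\le j\le\ell),\\
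\sqrt n\,\E\min(|\epsilon_1|/a,1)\prec\delta+n^{-1/2}.
\end{gathered}
\end{align}
The second follows from Potter's bounds, since $\ell=O(\log^2n)$. The third follows from $\E|\epsilon_1|<\infty$ if $\alpha>1$, and from $\E\min(|\epsilon_1|,a)\le a^{1-\alpha+o(1)}$ if $\alpha\le1$.

Uniformity in the roots comes from an inequality of the type studied by Tur\'an (1984).
\begin{lemma}\label{turan}
Under A4, let $(h_t)_{t\in\mathbb Z}$ solve $\phi(B)h=0$. For every integer interval $I\subset[1,n]$ and every integer $l\in[p,n]$,
$$\max_Ih_t^2\le\frac C{|I|}\sum_Ih_t^2,\qquad\max_{[1,n]}|h_t|\le C(n/l)^C\max_{[1,l]}|h_t|,$$
where $C$ depends only on $p$ and $A$.
\end{lemma}
\noindent\textbf{Proof.} The polynomial $\phi(z)$ divides $\prod_i(1-\varrho_i^dz^d)$. Hence, for $1\le d\le n$ and either choice of sign, $|h_t|\le C\sum_{i=1}^p|h_{t\pm id}|$. The first claim is trivial if $|I|<4p$. Otherwise choose the sign pointing to the longer side of $I$, square, and average over $d\le(|I|-1)/(2p)$. For the second claim, $d=\lfloor l/p\rfloor\ge l/(2p)$ gives $\max_{[1,l+d]}|h_t|\le C\max_{[1,l]}|h_t|$, and we iterate. \qed

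\bigskip
For $v\in\mathbb R^p$, expand $(v_1z+\cdots+v_pz^p)/\phi(z)=\sum_{j\ge1}h_j(v)z^j$. The sequence $h(v)$ is the restriction of a solution of $\phi(B)h=0$. Choose an invertible matrix $\Gamma$ such that $n\sum_{j=1}^nh_j(\Gamma u)^2=|u|^2$ for all $u$. Let $K_u$ be the $n\times n$ matrix with entries $h_{t-j}(\Gamma u)I(t>j)$. By Lemma \ref{turan} these are at most $C|u|/n$ in absolute value.

We identify a coefficient vector $\beta=\phi+\Gamma\theta$ with its \emph{local parameter} $\theta$. Fix $\theta_0>0$ so that the entries of $K_\theta$ are bounded by $1/(2n)$ for $|\theta|\le\theta_0$, and consider only such $\theta$. Then $L_\theta=(I-K_\theta)^{-1}$ has singular values in $[2/3,2]$. Moreover, $L_\theta-I$ and all its derivatives in $\theta$ are strictly lower triangular with entries $O(1/n)$. Since $\beta(B)=\phi(B)(I-K_\theta)$, the series with coefficients $\beta$ and innovations $\epsilon=(\epsilon_1,\ldots,\epsilon_n)^T$ satisfies
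\begin{align}\label{design}
(Y_t^T\Gamma u)_{t\le n}=L_\theta K_u\epsilon.
\end{align}

Write $\epsilon_t=s_tr_t$, where $r_t=|\epsilon_t|$ and the $s_t$ are i.i.d. symmetric signs independent of $r=(r_t)$. Let $\cB=\{t\le n:r_t>a\}$ be the set of times of the big innovations. Let $d_\cB$ be the least distance between distinct points of $\cB\cup\{n\}$, with $d_\cB=n$ if there is only one point. Our conditional errors are measured by
$$\lambda=d_\cB^{-1/2}+\delta^{k+2}.$$
Since $P(r_t>a)\le2/n$, we have $|\cB|\le\ell$ w.o.p. and $P(d_\cB\le x)\le Cx/n$. Therefore, for any $\eta_0>0$,
\begin{align}\label{average}
\E\lambda\le Cn^{-1/2}+\delta^{k+2},\qquad P(\lambda>\delta^{\eta_0})\le\delta^{-\eta_0}\E\lambda.
\end{align}
We fix an arbitrarily small $\eta_0>0$ and consider only sets $\cB$ with
\begin{align}\label{good}
|\cB|\le\ell,\qquad\lambda\le\delta^{\eta_0}.
\end{align}
Let $P_\cB$ be the conditional law given $\cB$ and $(r_t)_{t\in\cB}$, and $P_r$ the conditional law given all of $r$. We write $s_\cB=(s_t)_{t\in\cB}$.

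Split $\epsilon=\epsilon^b+\epsilon^s$ into its parts on and off $\cB$. Define $n\times p$ matrices by $Du=K_u\epsilon$ and $D_bu=K_u\epsilon^b$, and put
$$\Lambda=(D_b^TD_b+\delta^{-2}I)^{-1/2},\qquad Z=Z(\theta)=L_\theta D\Lambda,$$
$$N=Z^T\psi(\epsilon),\qquad V=Z^TZ,\qquad W=(V+\lambda I)^{-1}.$$
Here $\psi$ acts coordinatewise. The rows of $Z$ are denoted by $z_t^T$. Note that $\|\Lambda\|\le\delta$ and $\|D_b\Lambda\|\le1$.

Let $\mu_t$ be $n^{-1/2}$ plus the norm of row $t$ of $D_b\Lambda$. The vector $K_u\epsilon^b$ vanishes up to the first point of $\cB$, and coincides with a solution of $\phi(B)h=0$ on each interval $(t',t'']$ between consecutive points of $\cB\cup\{n\}$. Lemma \ref{turan} thus gives
$$\max_t\mu_t\le C\lambda,\qquad\sum_t\mu_t^2\le C.$$
Call $x\in\mathbb R^n$ \emph{admissible} if $x=\bar x+\bar K\epsilon^s$, where $\bar x$ and $\bar K$ depend only on $\epsilon^b$, $|\bar x_t|\le C\mu_t$, and $\bar K$ is strictly lower triangular with entries $O(\delta/n)$. The columns of $Z(\theta)$, their derivatives of any order in $\theta$, and $n^{-1/2}(1,\ldots,1)^T$ are admissible.

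Under $P_\cB$, the sum $a^{-2}\sum_{t\notin\cB}r_t^2$ has independent terms in $[0,1]$ and bounded mean, so all its moments are bounded. As $\delta a/n=n^{-1/2}$, Burkholder's inequality shows that for admissible $x$, conditionally on $s_\cB$ and for every $q$,
\begin{align}\label{adm}
\|x_t\|_q\prec\mu_t,\quad\big\|\,|x|\,\big\|_q\prec1,\quad\|x^T\psi(\epsilon)\|_q\prec1,\quad\big\|\max_t|x_t|\big\|_q\prec\lambda.
\end{align}
In the third bound, the at most $\ell$ terms with $t\in\cB$ are treated separately. For the last, use $(\sum\mu_t^q)^{1/q}\le C\lambda^{1-2/q}$ with $q$ large, and $\lambda\ge\delta^{k+2}$. The same bounds hold under $P_r$ whenever $\sum_{t\notin\cB}r_t^2\prec a^2$.

\begin{lemma}\label{basic}
Under A1--A4 the following hold under $P_\cB$.
\begin{enumerate}[(i)]
\item $\sum_{t\notin\cB}r_t^2\prec a^2$ and $a^{-1}\sum_{t\notin\cB}\mu_tr_t\prec\delta+\lambda$.
\item $\sup_\theta\|V(\theta)^{-1}\|\prec1$.
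\item Let $f$ be $\psi'$, $\psi^2$ or $\psi^2I(|\cdot|<M)$, with unconditional mean $\bar f=\E f(\epsilon_1)$. Let each of $x,y$ be a column of $Z(\theta)$, a first derivative of such a column, or $n^{-1/2}(1,\ldots,1)^T$. Then $\sup_\theta|\sum_t(f(\epsilon_t)-\bar f)x_ty_t|\prec\lambda$.
\end{enumerate}
Moreover, there is a set $\mathcal R$, containing $r$ w.o.p., such that (i)--(iii) hold under $P_r$ uniformly in $r\in\mathcal R$.
\end{lemma}
\noindent\textbf{Proof.} We condition on $s_\cB$ as well. The first part of (i) was shown above. The second sum has independent terms in $[0,C\lambda]$. Its mean is $\Op(\delta+\lambda)$ by \eqref{tail} and $\sum\mu_t\le C\sqrt n$. This proves (i).

For (ii) we use a block small-ball argument, in the spirit of Simchowitz et al. (2018). We first show that, for fixed $u\ne0$,
\begin{align}\label{small}
|u|/\delta\prec|K_u\epsilon|.
\end{align}
Take $|u|=1$ and $h=h(\Gamma u)$, so that $\max_{[1,n]}|h_j|\ge1/n$. Among $2\ell$ consecutive blocks of length $l=\lfloor n/(2\ell)\rfloor$, at least $\ell$ avoid $\cB$. Number the innovations in such a block from $1$ to $l$. The restriction of $K_u\epsilon$ to the block is $v_0+\sum_{j\le l}\epsilon_jv_j$, where $v_0$ is determined by the past. By Lemma \ref{turan}, for $1\le j\le l/2$,
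$$|v_j|^2\ge\sum_{i\le l/2}h_i^2\ge\ell^{-C}/n.$$
Put $a'=\ell^{-2/\alpha}a$. The sum $\sum_{j\le l/2}\min(r_j^2/a'^2,1)$ has mean at least $\lfloor l/2\rfloor(Q(a')-Q(a))\ge1$. By the Paley--Zygmund inequality it is at least $1/2$ with probability at least $1/8$. Given the magnitudes, the same inequality shows that $|v_0+\sum\epsilon_jv_j|^2\ge\frac12\sum r_j^2|v_j|^2$ with probability at least $1/12$. Conditioning successively on the blocks, we obtain
\begin{align}\label{blocks}
P_\cB(\delta|K_u\epsilon|\le\ell^{-C}\mid s_\cB)\le(95/96)^\ell,
\end{align}
which proves \eqref{small}.

Now let $|v|=1$ and $u=\Lambda v$. Then $Z(0)v=K_u\epsilon$ and $|D_bu|^2+|u|^2/\delta^2=1$. By \eqref{adm}, $|K_u\epsilon^s|\prec|u|/\delta$. Hence
$$1\le|K_u\epsilon|+|K_u\epsilon^s|+|u|/\delta\prec|Z(0)v|.$$
Take a union bound over a $\delta$-net of the unit sphere and use $\|Z(0)\|\prec1$. This gives (ii) at $\theta=0$, and the bounds on $L_\theta$ give it for all $\theta$.

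In (iii), the terms with $t\in\cB$ contribute $\Op(\ell\lambda^2)$. Off $\cB$, the conditional mean of $f(\epsilon_t)$ is $\bar f+O(1/n)$. What remains is a martingale whose $L^q$ norm is $\Op((\sum\mu_t^4)^{1/2})=\Op(\lambda)$. The same bounds apply to the derivatives of the sum in $\theta$, and Sobolev's inequality with $q>p$ gives the supremum.

Finally, choose $\Omega\prec1$ so that all these bounds hold with the factor $\Omega$ outside an event of negligible probability $\pi_n$. Let $\mathcal R$ be the set of $r$ for which this event has $P_r$-probability at most $\sqrt{\pi_n}$, and apply Markov's inequality. \qed

\bigskip
For the rest of this section we fix $r\in\mathcal R$ and work under $P_r$. Put $b=\Lambda\Gamma^Tc/|\Lambda\Gamma^Tc|$ and
$$w=\frac{Wb}{\sigma(b^TWb)^{1/2}},\qquad T_0(\theta)=w^TN,\qquad U(\theta)=\tau^{-1}\Lambda WN.$$
Note that $U(\theta)\prec\delta$. The next lemma linearizes the estimate. It also shows that the linearization is unaffected by perturbations of $r$ of the size caused by passing to residuals.

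\begin{lemma}\label{linear}
Let $\tilde r\in[0,\infty)^n$ be nonrandom with $|\tilde r-r|\prec1$. Generate a series with coefficients $\beta=\phi+\Gamma\theta$ and innovations $\tilde\epsilon_t=s_t\tilde r_t$. Let $\hat\beta=\phi+\Gamma\hat\theta$ be its M-estimate, $e$ its residual vector, and $T$ its statistic \eqref{T} centered at $\beta$. Then
\begin{gather*}
T=T_0(\theta)+\Op(\lambda),\qquad\hat\theta=\theta+U(\theta)+\Op(\delta\lambda),\\
c^T(\hat\beta-\beta)=|\Lambda\Gamma^Tc|\,\{\tau^{-1}b^TWN+\Op(\lambda)\},\\
|e-\tilde\epsilon|\prec1,\qquad\max_t|e_t-\tilde\epsilon_t|\prec\lambda.
\end{gather*}
Here $T_0,U,\Lambda,b,W,N$ are computed from $r$ and the same signs.
\end{lemma}
\noindent\textbf{Proof.} Define $\tilde D$ from $\tilde\epsilon$, and put $\tilde Z=L_\theta\tilde D\Lambda$. The entries of $L_\theta(\tilde D-D)$ are predictable and have $L^q$ norms $\Op(1/n)$. Hence $\|\tilde Z-Z\|$ and $(\tilde Z-Z)^T\psi(\tilde\epsilon)$ are $\Op(\delta n^{-1/2})$. Burkholder's inequality, with the terms in $\cB$ treated separately, gives $\sum z_ts_t(\psi(\tilde r_t)-\psi(r_t))\prec\lambda$. The Cauchy--Schwarz inequality gives $\sum|\tilde r_t-r_t||z_t|^2\prec\lambda$. Also $\sum|\tilde z_t|^3\prec\lambda$. Therefore, by A3 and Lemma \ref{basic}(iii), simultaneously for all $v\in\mathbb R^p$,
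\begin{align}\label{score}
\sum_t\tilde z_t\psi(\tilde\epsilon_t-\tilde z_t^Tv)=N-\tau Vv+\Op(\lambda)(1+|v|^2).
\end{align}
By \eqref{design}, $\hat v=\Lambda^{-1}(\hat\theta-\theta)$ minimizes the convex function $\sum\rho(\tilde\epsilon_t-\tilde z_t^Tv)$, whose negative gradient is \eqref{score}. Let $0<\eta<\eta_0/2$. By Lemma \ref{basic}(ii), w.o.p. the inner product of \eqref{score} with $v$ is negative on the whole sphere $|v|=\delta^{-\eta}$. So every minimizer satisfies $\hat v\prec1$, and then $\hat v=\tau^{-1}WN+\Op(\lambda)$.

Since $e-\tilde\epsilon=-\tilde Z\hat v$, all claims except the first follow. We also get $n^{-1}\sum|e_t-\epsilon_t|\prec n^{-1/2}$, so Lemma \ref{basic}(iii) gives $\hat\tau-\tau\prec\lambda$ and $\hat\sigma-\sigma\prec\lambda$. It remains to note that $T=\hat\tau b^T\hat v/[\hat\sigma\{b^T(\tilde Z^T\tilde Z)^{-1}b\}^{1/2}]$. \qed

\bigskip
Call a smooth function $\Psi(\theta,N,V)$ \emph{regular} if it and each of its derivatives is bounded, for positive semidefinite $V$, by
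$$\Omega\,(1+|N|+\|V\|+\|W\|)^C.$$
Here $\Omega\prec1$ is nonrandom, $\Omega$ and $C$ may depend on the order of the derivative, and $\Psi$ may depend on $s_\cB$. For example, $T_0$ and $U/\delta$ are regular. We call the expression in parentheses the \emph{envelope}. Its moments are $\Op(1)$, by Lemma \ref{basic}(ii) and $\|W\|\le\delta^{-k-2}$. It is convex in $(N,V)$, so on a segment it is bounded by its values at the endpoints.

We shall use two inequalities of Esseen; see Petrov (1975, Chapters III and V). Let $Y$ have characteristic function $\chi$. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$, $G(\infty)=1$ and Fourier--Stieltjes transform $\hat G$. Then, for all $L>0$,
\begin{align}
\sup_x|P(Y\le x)-G(x)|&\le C\int_{-L}^L\frac{|\chi(\xi)-\hat G(\xi)|}{|\xi|}\,d\xi+\frac CL\sup|G'|,\label{es1}\\
\sup_xP(|Y-x|\le1/L)&\le\frac CL\int_{-L}^L|\chi(\xi)|\,d\xi.\label{es2}
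\end{align}
Although $P_r$ is discrete, the next lemma shows that up to $\Op(\lambda)$ our distribution functions are smooth in both the argument and the local parameter. Conditioning on all but a small set of variables is a familiar device for symmetric statistics; see Bentkus, G\"otze and van Zwet (1997).

\begin{lemma}\label{smooth}
Let $F(\theta)=\Psi(\theta,N(\theta),V(\theta))$, where $\Psi$ is real and regular and $|\nabla_N\Psi(\theta,N,V)|^{-1}\prec1$.
\begin{enumerate}[(i)]
\item There is $\Omega$ with $\ell\le\Omega\prec1$ such that $\E_r|\E_r(e^{i\xi F}\mid s_\cB)|$ is negligible, uniformly for $\Omega\le|\xi|\le1/(\Omega\lambda)$.
\item $P_r(F(\theta)\le x)=H(x,\theta)+\Op(\lambda)$, where $H$ is smooth and each of its derivatives is $\Op(1)$ uniformly in $(x,\theta)$.
\item $\E_r\sup_xP_r(|F-x|\le\zeta\mid s_\cB)\prec\zeta+\lambda$ for $\zeta>0$.
\end{enumerate}
\end{lemma}
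\noindent\textbf{Proof.} By a diagonal argument it suffices to prove (i) for $\delta^{-\eta}\le|\xi|\le\delta^\eta/\lambda$, with $\eta>0$ fixed. Put $\varpi=\delta^{-\eta/2}\xi^{-2}$. Then
$$\varpi\le\delta^\eta,\qquad|\xi|\varpi\le\delta^{\eta/2},\qquad n^{-1/2}\le\lambda\le\delta^\eta\sqrt\varpi.$$
Form a set $J$ by including each $t$ with $r_t<M$ independently with probability $\varpi$, independently of the signs. Then $J\cap\cB=\emptyset$ and $|J|\prec n\varpi$. Let $\mathcal G$ be generated by $J$ and the signs outside $J$. A superscript $0$ means that $\epsilon_t$ has been replaced by zero for $t\in J$; such quantities are $\mathcal G$-measurable.

The matrix $\Delta=Z-Z^0$ is linear in $s_J$, and its rows $\Delta_t^T$ have $L^q$ norms $\Op(\delta\sqrt{\varpi/n})$. In particular $\|\Delta\|\prec\delta\sqrt\varpi$. Rosenthal's inequality for the inclusion indicators, given the signs, yields
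$$\sum_{t\in J}\psi^2(r_t)z_tz_t^T=\varpi\sum_{r_t<M}\psi^2(r_t)z_tz_t^T+\Op(\lambda\sqrt\varpi).$$
Using Lemma \ref{basic}(iii) and the bound on $\Delta$, we get
\begin{align}\label{thin}
\sum_{t\in J}\psi^2(r_t)z_t^0z_t^{0T}=\varpi\{\sigma_M^2V+\Op(\delta^\eta+\delta+\lambda)\}.
\end{align}
Now write
\begin{align*}
N-N^0&=\sum_{t\in J}z_t^0\psi(\epsilon_t)+\sum_{t\notin J}\Delta_t\psi(\epsilon_t)+\sum_{t\in J}\Delta_t\psi(\epsilon_t),\\
V-V^0&=(\Delta^TZ^0+Z^{0T}\Delta)+\Delta^T\Delta.
\end{align*}
By \eqref{thin} and Burkholder's inequality, the terms in the first line are $\Op(\sqrt\varpi)$, $\Op(\delta\sqrt\varpi)$ and $\Op(\delta\varpi)$. Those in the second are $\Op(\delta\sqrt\varpi)$ and $\Op(\delta^2\varpi)$. The last term in each line is quadratic in $s_J$ and the others are linear. It follows that the envelope at $(N^0,V^0)$ is also $\Op(1)$, and Taylor's formula gives
$$F=F^0+\sum_{t\in J}\omega_ts_t+R,\qquad R\prec\varpi,$$
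with $\mathcal G$-measurable $\omega_t$.

Let $\omega_t^0=\psi(r_t)z_t^{0T}\nabla_N\Psi(\theta,N^0,V^0)$ be the contribution of the first term of $N-N^0$ to $\omega_t$. Taking the conditional variance of the other linear terms gives $|\omega-\omega^0|\prec\delta\sqrt\varpi$. The gradient at $(N^0,V^0)$ differs from that at $(N,V)$ by $\Op(\sqrt\varpi)$. Hence \eqref{thin} and the hypothesis give $\sqrt\varpi\prec|\omega^0|$. Given $J$, the columns of $Z^0$ are admissible, so $\max_t|\xi\omega_t^0|\prec|\xi|\lambda\le\delta^\eta$. Since $|\xi|\sqrt\varpi=\delta^{-\eta/4}$, we conclude that w.o.p.
\begin{align}\label{sines}
\Big(\sum_{t\in J}\sin^2\xi\omega_t\Big)^{1/2}\ge|\xi|\big(\tfrac12|\omega^0|-|\omega-\omega^0|\big)\ge\delta^{-\eta/8}.
\end{align}

Fix $\nu>0$. Expanding $\Psi$ to order $d$ represents $R$ as a polynomial in $s_J$ of degree at most $2d$, plus $\Op(\varpi^{(d+1)/2})$. Choose $d$ so that $|\xi|\varpi^{(d+1)/2}\le\delta^\nu$. Since $\xi R\prec\delta^{\eta/2}$, we may truncate the exponential series to get $e^{i\xi R}=\Pi+\Op(\delta^\nu)$. Here $\Pi$ is a polynomial in $s_J$ of a fixed degree $d'$ with $\mathcal G$-measurable coefficients, and $\|\Pi\|_2\prec1$.

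Expand $\prod_{t\in J}(\cos\xi\omega_t+is_t\sin\xi\omega_t)$ in the orthonormal basis of products of signs. The squared moduli of the coefficients form the law of a random set $J'\subset J$ that contains each $t$ independently with probability $\sin^2\xi\omega_t$. Only sets of size at most $d'$ contribute to the inner product with $\Pi$. Since $I(|J'|\le d')\le2^{d'-|J'|}$, the Cauchy--Schwarz inequality gives
$$\big|\E_r\big(\Pi e^{i\xi\sum\omega_ts_t}\mid\mathcal G\big)\big|^2\le\E_r(|\Pi|^2\mid\mathcal G)\,2^{d'}\exp\Big(-\frac12\sum_{t\in J}\sin^2\xi\omega_t\Big).$$
By \eqref{sines}, $\E_r|\E_r(e^{i\xi F}\mid\mathcal G)|\prec\delta^\nu$. This proves (i).

For (ii), let $\mathcal K$, with $\mathcal K(-\infty)=0$, have as its Fourier--Stieltjes transform a smooth, even, compactly supported function equal to one on $[-1,1]$. Put $H(x,\theta)=\E_r\mathcal K(\Omega(x-F(\theta)))$. By \eqref{adm} and regularity, all derivatives of $F(\theta)$ have moments $\Op(1)$. This gives the bounds on the derivatives of $H$. The approximation follows from (i) and \eqref{es1} with $L=1/(\Omega\lambda)$. Part (iii) follows from (i) and \eqref{es2} with $1/L=\zeta+\Omega\lambda$. \qed

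\bigskip
The last lemma is a discrete integration by parts, which we use as in the Stein--Tikhomirov method (Tikhomirov, 1980). Let $\partial_tZ=\partial Z/\partial\epsilon_t$ for $t\notin\cB$, and let $d\Psi[\cdot,\cdot]$ be the differential of $\Psi$ in $(N,V)$.

\begin{lemma}\label{stein}
For regular $\Psi$,
\begin{align}\label{ibp}
\E_r(N\Psi)=\sigma^2\E_r(V\nabla_N\Psi)+\E_r\mathcal D+\Op(\lambda),
\end{align}
where
$$\mathcal D=\sum_{t\notin\cB}r_t\psi(r_t)z_t\;d\Psi\big[(\partial_tZ)^T\psi(\epsilon),\ (\partial_tZ)^TZ+Z^T\partial_tZ\big]$$
satisfies $\E_r|\mathcal D|\prec\delta+\lambda$. This remains true if first derivatives in $\theta$ are appended to $Z$ as extra columns, with $N$ and $V$ enlarged accordingly and $W$ unchanged. Furthermore,
\begin{align}\label{BE}
\sup_x|P_r(T_0(\theta)\le x)-\Phi(x)|\prec\delta+\lambda,
\end{align}
where $\Phi$ is the standard normal distribution function.
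\end{lemma}
\noindent\textbf{Proof.} In $N=\sum z_t\psi(\epsilon_t)$, the terms with $t\in\cB$ contribute $\Op(\lambda)$. For $t\notin\cB$, let a superscript $(t)$ indicate that $s_t$ has been reversed. Since $z_t$ does not depend on $s_t$,
$$\E_r\{z_t\psi(\epsilon_t)\Psi\}=\tfrac12\E_r\{z_t\psi(\epsilon_t)(\Psi-\Psi^{(t)})\}.$$
Row $t$ of $\partial_tZ$ is zero, so
\begin{align*}
N-N^{(t)}&=2\psi(\epsilon_t)z_t+2\epsilon_t(\partial_tZ)^T\psi(\epsilon),\\
V-V^{(t)}&=2\epsilon_t\{(\partial_tZ)^TZ+Z^T\partial_tZ\}-4r_t^2(\partial_tZ)^T\partial_tZ.
\end{align*}
Given $s_\cB$, the matrix $\partial_tZ$ is nonrandom with entries $O(\delta/n)$. Thus $\|\partial_tZ\|\le C/a$ and $\|(\partial_tZ)^T\psi(\epsilon)\|_q\prec1/a$. Both increments therefore have conditional $L^q$ norms $\Op(\mu_t+r_t/a)$.

Apply Taylor's formula and H\"older's inequality conditionally on $s_\cB$, noting that reversing $s_t$ preserves the law of the envelope. The remainders and the terms in $r_t^2$ contribute $\Op(\lambda)$ in total, because
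$$\sum_{t\notin\cB}\mu_t(\mu_t+r_t/a)^2\prec\lambda.$$
The first-order terms are $\mathcal D$ and $\sum_{t\notin\cB}\psi^2(r_t)z_tz_t^T\nabla_N\Psi$. Lemma \ref{basic}(iii) now gives \eqref{ibp}. The same use of H\"older's inequality reduces the bound on $\mathcal D$ to that on $a^{-1}\sum_{t\notin\cB}\mu_tr_t$ in Lemma \ref{basic}(i). The argument is unchanged with the extra columns.

Let $\chi(\xi)=\E_re^{i\xi T_0}$ and $|\xi|\prec1$. Apply coordinate $j$ of \eqref{ibp} to $\Psi=w_je^{i\xi T_0}$ and sum over $j$. Since $\sigma^2w^TVw=1+\Op(\lambda)$, we get $\chi'(\xi)=-\xi\chi(\xi)+\Op(\delta+\lambda)$. Hence $\chi(\xi)-e^{-\xi^2/2}\prec|\xi|(\delta+\lambda)$. As $|w|^{-1}\prec1$, Lemma \ref{smooth}(i) applies to $T_0$, and \eqref{es1} gives \eqref{BE}. \qed

\section{The Sign Bootstrap Procedure}
The procedure for model \eqref{model} has three steps.
\begin{enumerate}[(i)]
\item Compute $\hat\phi$ and the absolute residuals $\hat r=(|e_1|,\ldots,|e_n|)$.
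\item Draw i.i.d. symmetric signs $s_t^*$ and, starting from zeros, generate
$$X_t^*=\hat\phi_1X_{t-1}^*+\cdots+\hat\phi_pX_{t-p}^*+s_t^*\hat r_t,\qquad t=1,\ldots,n.$$
\item From this series compute the M-estimate $\hat\phi^*$ and the statistic $T^*$, which is \eqref{T} centered at $\hat\phi$.
\end{enumerate}
Let $P_{\beta,r}$ be the law of the series with coefficients $\beta$ and innovations $s_tr_t$. The bootstrap law is $P^*=P_{\hat\phi,\hat r}$, while the law of the data given $r$ is $P_{\phi,r}$.

We iterate the bootstrap following the general principle of Beran (1987) and Hall and Martin (1988). Fix $\gamma\in(0,1)$ and define $C_0(\beta,r)=x_\gamma=\Phi^{-1}(\gamma)$ and
\begin{align}\label{iterate}
C_{j+1}(\beta,r)=C_j(\beta,r)+\big\{\text{$\gamma$-quantile of $T-C_j(\hat\beta,\hat r)$ under $P_{\beta,r}$}\big\}.
\end{align}
Inside the braces, $\hat\beta$, $\hat r$ and $T$ are computed from the generated series, and $T$ is centered at $\beta$. The critical value is $\hat C_k=C_k(\hat\phi,\hat r)$. Thus $\hat C_0$ is the normal quantile, $\hat C_1$ is the $\gamma$-quantile of $T^*$, and $\hat C_2$ is a double bootstrap quantile. The inequality $T\le\hat C_k$ defines a one-sided confidence interval for $c^T\phi$.

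\begin{theorem}\label{main}
Assume A1--A3, and fix $\gamma\in(0,1)$, $k\ge0$ and $\eta>0$. There is a constant $C$ such that, for all large $n$, all $\phi$ satisfying A4 and all $c\ne0$,
\begin{align}
\E\sup_x\big|P^*\{c^T(\hat\phi^*-\hat\phi)\le x\}-P\{c^T(\hat\phi-\phi)\le x\mid r\}\big|&\le C\delta_n^{-\eta}(\delta_n+n^{-1/2}),\label{m1}\\
\E\sup_x\big|P^*(T^*\le x)-P(T\le x\mid r)\big|&\le C\delta_n^{-\eta}(\delta_n^2+n^{-1/2}),\label{m2}\\
\E\big|P(T\le\hat C_k\mid r)-\gamma\big|&\le C\delta_n^{-\eta}(\delta_n^{k+1}+n^{-1/2}).\label{m3}
\end{align}
In particular, the last bound holds for $|P(T\le\hat C_k)-\gamma|$. If $\alpha\le2(k+1)/(k+2)$, this coverage error is $O(n^{-1/2+\eta})$ for every $\eta>0$.
\end{theorem}

The proof rests on two facts. The local parameter is estimated with error $\Op(\delta)$, and a smooth function that is uniformly small has an almost equally small gradient. Together they show that plugging $\hat\theta$ into a correction of size $\zeta$ costs only $\Op(\delta\zeta)$.

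\bigskip
\noindent\textbf{Proof.} Fix $\cB$ satisfying \eqref{good} and $r\in\mathcal R$. Let $\mathcal S$ be the class of nonrandom smooth functions on $\mathbb R^p$ each of whose derivatives, including the function itself, is uniformly $\Op(1)$. The Landau--Kolmogorov inequality on the line states that $\sup|f'|\le C_d(\sup|f|)^{1-1/d}(\sup|f^{(d)}|)^{1/d}$. Since $d$ is arbitrary,
\begin{align}\label{LK}
f\in\mathcal S,\quad\sup|f|\prec\zeta,\quad\zeta\ge\delta^{k+2}\qquad\Longrightarrow\qquad\sup|\nabla f|\prec\zeta.
\end{align}

\emph{Step 1: the critical values are nearly smooth.} Put $\theta_j=3^{-j}\theta_0$. We show by induction that there is $f_j\in\mathcal S$ with $\sup|f_j|\prec\delta+\lambda$ and
\begin{align}\label{claim}
C_j(\theta,\tilde r)=x_\gamma+f_j(\theta)+\Op(\lambda)\qquad\text{for }|\theta|\le\theta_j,\ |\tilde r-r|\prec1.
\end{align}
We start with $f_0=0$. Assume \eqref{claim} and let $|\theta|\le2\theta_{j+1}$ and $|\tilde r-r|\prec1$. By Lemma \ref{linear}, under $P_{\theta,\tilde r}$ we have $|\hat\theta|\le\theta_j$ w.o.p. and $|\hat r-r|\prec1$. So \eqref{claim} applies at $(\hat\theta,\hat r)$, and
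\begin{align}\label{root}
T-C_j(\hat\theta,\hat r)=F_j(\theta)-x_\gamma+\Op(\lambda),\qquad F_j(\theta)=T_0(\theta)-f_j(\theta+U(\theta)).
\end{align}
The variable $F_j$ is given by a regular function whose gradient in $N$ is $w+\Op(\delta)$. Let $H_j(x,\theta)$ be the function that Lemma \ref{smooth}(ii) provides for it. By \eqref{BE} and the bound on $f_j$, we have $H_j-\Phi\prec\delta+\lambda$. Applying \eqref{LK} in the variable $x$ gives $\partial_xH_j-\Phi'\prec\delta+\lambda$. Hence $\partial_xH_j$ is bounded away from zero on $[x_\gamma-1,x_\gamma+1]$, and the equation $H_j(x,\theta)=\gamma$ has a unique solution $x_\gamma+g_j(\theta)$ in this interval. We have $g_j\prec\delta+\lambda$, and by implicit differentiation all derivatives of $g_j$ are $\Op(1)$.

Consequently, if $\lambda\le\zeta\prec\delta+\lambda$, any variable of the form $F_j(\theta)+\Op(\zeta)$ has
\begin{align}\label{quant}
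\text{distribution function }H_j(\cdot,\theta)+\Op(\zeta),\qquad\text{$\gamma$-quantile }x_\gamma+g_j(\theta)+\Op(\zeta).
\end{align}
Let $\iota_j$ be a fixed smooth function that equals one on $|\theta|\le\theta_{j+1}$ and is supported in $|\theta|<2\theta_{j+1}$. By \eqref{iterate}, \eqref{root} and \eqref{quant}, the claim holds for $j+1$ with $f_{j+1}=f_j+\iota_jg_j$.

\emph{Step 2: each iteration gains a factor $\delta$.} Put $\zeta_j=\delta^{j+1}+\lambda$. We show that $g_j\prec\zeta_j$ on $|\theta|\le2\theta_{j+1}$. This is known for $j=0$. If it holds for $j$, then \eqref{LK} gives $\nabla(\iota_jg_j)\prec\zeta_j$. Since $U\prec\delta$, for $|\theta|\le2\theta_{j+2}$ we have
$$F_{j+1}(\theta)=F_j(\theta)-(\iota_jg_j)(\theta+U(\theta))=F_j(\theta)-g_j(\theta)+\Op(\delta\zeta_j).$$
By \eqref{quant} for $j$, the $\gamma$-quantile of $F_{j+1}(\theta)$ is $x_\gamma+\Op(\delta\zeta_j+\lambda)$. By \eqref{quant} for $j+1$, it is also $x_\gamma+g_{j+1}(\theta)+\Op(\lambda)$. Hence $g_{j+1}\prec\zeta_{j+1}$.

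Taking $\theta=0$ and $\tilde r=r$ in \eqref{root}, we conclude that
\begin{align}\label{c3}
P(T\le\hat C_k\mid r)=H_k(x_\gamma,0)+\Op(\lambda)=\gamma+\Op(\delta^{k+1}+\lambda).
\end{align}

\emph{Step 3: the bootstrap distributions.} For each $x$, apply \eqref{LK} to the function $\iota_0(\theta)\{H_0(x,\theta)-\Phi(x)\}$. With \eqref{quant} this gives, for $|\theta|\le\theta_1$ and $|\tilde r-r|\prec1$,
\begin{align}\label{lip}
\sup_x|P_{\theta,\tilde r}(T\le x)-P_{0,r}(T\le x)|\prec|\theta|\delta+\lambda.
\end{align}
For the observed series, $\hat\theta\prec\delta$ and $|\hat r-r|\prec1$. So the supremum in \eqref{m2} is $\Op(\delta^2+\lambda)$ under $P_r$.

Next let $F(\theta)=\tau^{-1}b^TWN$, which satisfies the hypotheses of Lemma \ref{smooth}. For $|\theta|\prec\delta$ we have $F(\theta)-F(0)\prec\delta$. Generate series from $(\theta,\tilde r)$ and from $(0,r)$ with the same signs. By Lemma \ref{linear}, both estimation errors for the combination $c$ have the form
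$$|\Lambda\Gamma^Tc|\,\{F(0)+\Op(\delta+\lambda)\}.$$
The first factor depends only on $s_\cB$. By Lemma \ref{smooth}(iii), the probability that exactly one of the two errors is at most $x$ is $\Op(\delta+\lambda)$, uniformly in $x$. So the supremum in \eqref{m1} is $\Op(\delta+\lambda)$ under $P_r$.

\emph{Step 4: averaging.} All three quantities are bounded by one. Average the bounds of Step 3 and \eqref{c3} over $r$. The events $|\cB|>\ell$ and $r\notin\mathcal R$ contribute negligibly, and \eqref{average} with $\eta_0\le\eta$ controls both $\E\lambda$ and the event $\lambda>\delta^{\eta_0}$. This proves \eqref{m1}--\eqref{m3}. The last assertion follows from $\delta_n=n^{1/2-1/\alpha+o(1)}$. \qed

\bigskip
For $\phi(z)=(1-z)^2$, the choices $c=(1,0)^T$ and $c=(1,1)^T$ give the two coordinates considered by Sohrabi and Zarepour (2016). Since $c$ may depend on $n$, the bound \eqref{m1} covers every linear combination of these coordinates after scaling. Infinite variance is what makes $\hat\theta\to0$. With finite variance, the full-sample bootstrap from a fitted unit root model already fails for least squares (Basawa et al., 1991).

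\section{Comparison with the Normal Approximation and the $m$ out of $n$ Bootstrap}
In the $m$ out of $n$ bootstrap, a series of length $m$ is generated with coefficients $\hat\phi$ and i.i.d. resampled residuals. Sohrabi and Zarepour (2016) center the residuals at their mean. For nonlinear $\psi$ this does not in general center the score, so we draw instead from the empirical law $\hat{\mathcal L}$ of $\pm e_1,\ldots,\pm e_n$, which does. Let $\hat C^{(m)}$ be the $\gamma$-quantile of the resulting studentized statistic.

\begin{theorem}\label{lower}
Assume A1--A3 with $1<\alpha\le2$. Let $\phi(z)=1-z$ and $c=1$, or let $\phi(z)=1-z^2$ and $c=(1,1)^T$. Then
$$\kappa_0=\frac{\E\{\epsilon_1\psi(\epsilon_1)\}}{2\sigma}\ \E\frac{(\int_0^1S(t)\,dt)^2}{(\int_0^1S^2(t)\,dt)^{3/2}}$$
is finite and positive, and the following hold.
\begin{enumerate}[(i)]
\item $P(T\le x)=\Phi(x)+\kappa_0\delta_n\Phi'(x)+o(\delta_n)$, uniformly in $x$.
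\item If $\alpha<2$, $m\to\infty$ and $m=o(n/\log n)$, then $\delta_m/\delta_n\to\infty$ and
$$P(T\le\hat C^{(m)})=\gamma-\kappa_0\Phi'(x_\gamma)\delta_m+o(\delta_m).$$
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} Let $\mathcal L$ be the law in A1. For use in (ii), we prove (i) for any sequence of symmetric innovation laws $\mathcal L_n$, with associated functions $Q_n$, such that
\begin{align}\label{array}
\mathcal L_n\to\mathcal L\text{ weakly},\qquad\sup_{1\le x\le Ra_n}|Q_n(x)/Q(x)-1|\to0\quad\text{for every }R.
\end{align}
The constants $a_n$ and $\delta_n$ remain those of $\mathcal L$. Under $\mathcal L_n$ we have $P(|\epsilon_1|>x)\le2Q(x)$ on $[1,a]$, and $Q$ is integrable. Hence \eqref{tail} holds, and
$$\kappa_n=\E(\epsilon_1\psi(\epsilon_1)\mid|\epsilon_1|\le a)\longrightarrow\int x\psi(x)\,d\mathcal L(x)>0.$$
The constants $\tau$ and $\sigma$ converge, and $\sigma_M$ stays bounded away from zero. So Sections 2 and 3 apply; we take $k=0$. Also $nQ_n(xa)\to x^{-\alpha}$ for every $x>0$. As $x^2Q_n(x)$ is concave in $x^2$, this determines the limits of the tails and the truncated variances. By the classical criterion for triangular arrays (Kallenberg, 2002, Chapters 15 and 16), the normalized partial sum process still converges to $S$.

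\emph{Step 1: an expansion for the random walk.} Let $p=1$, $\Gamma=1/n$ and $\theta=0$. The matrix $K=K_1$ has all entries below the diagonal equal to $1/n$. The single column of $Z$ is $z=\Lambda K\epsilon$, its derivative in $\theta$ is $y=Kz$, and $T_0=\sigma^{-1}W^{1/2}N$. We work under $P_\cB$, where Lemmas \ref{linear}, \ref{smooth}(i) and \ref{stein} hold by averaging over $r$. We have
$$\sum_{t\notin\cB}r_t\psi(r_t)z_t\,\partial_tZ=\kappa_n\Lambda y+v,\qquad v_j=\frac\Lambda n\sum_{t<j}\{r_t\psi(r_t)I(t\notin\cB)-\kappa_n\}z_t.$$
Given $s_\cB$, the last sum is a martingale apart from at most $\ell$ terms. Since $\max_t|z_t|\prec\lambda$ and $\sum_{t\notin\cB}(r_t+1)^2\prec a^2$, Burkholder's inequality gives $\|v_j\|_q\prec\lambda n^{-1/2}$. As $v$ is predictable, both $|v|$ and $v^T\psi(\epsilon)$ are $\Op(\lambda)$.

Let $|\xi|\prec1$ and $\Psi=\sigma^{-1}W^{1/2}e^{i\xi T_0}$, so that $N\Psi=T_0e^{i\xi T_0}$. The term $\mathcal D$ of Lemma \ref{stein} becomes
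\begin{align*}
\mathcal D&=\kappa_n\Lambda\,d\Psi[y^T\psi(\epsilon),2y^Tz]+\Op(\lambda)\\
&=-\Xi e^{i\xi T_0}+i\xi\sigma^{-2}\kappa_n\delta\,G\,\{y^T\psi(\epsilon)-NWy^Tz\}+\Op(\lambda),
\end{align*}
where $\Xi=\sigma^{-1}\kappa_n\Lambda W^{3/2}y^Tz$ and $G=(\Lambda/\delta)We^{i\xi T_0}$.

Now apply Lemma \ref{stein} with the two columns $(z,y)$. Both $\E_\cB\{y^T\psi(\epsilon)G\}$ and $\E_\cB\{NWy^Tz\,G\}$ equal $\sigma^2\E_\cB\{y^Tz\,\partial_NG\}+\Op(\delta+\lambda)$, because $VW=1+\Op(\lambda)$. So the second term of $\mathcal D$ has mean $\Op(\delta^2+\lambda)$. Next, $\Xi/\delta$ is a regular function of the enlarged Gram matrix alone. By the same lemma, $\chi_1(\xi)=\E_\cB(\Xi e^{i\xi T_0})$ satisfies $\chi_1'=-\xi\chi_1+\Op(\delta^2+\lambda)$, and therefore $\chi_1(\xi)=e^{-\xi^2/2}\E_\cB\Xi+\Op(\delta^2+\lambda)$. For $\chi(\xi)=\E_\cB e^{i\xi T_0}$, formula \eqref{ibp} now reads
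$$\chi'(\xi)=-\xi\chi(\xi)-ie^{-\xi^2/2}\E_\cB\Xi+\Op(\delta^2+\lambda).$$
Thus $\chi(\xi)=e^{-\xi^2/2}(1-i\xi\E_\cB\Xi)+\Op(|\xi|(\delta^2+\lambda))$. By Lemma \ref{smooth}(i) and \eqref{es1},
\begin{align}\label{edge}
P_\cB(T_0\le x)=\Phi(x)+\Phi'(x)\E_\cB\Xi+\Op(\delta^2+\lambda).
\end{align}
Since $\E_\cB\Xi\prec\delta$, the same expansion holds for any variable $T_0+\Op(\lambda)$, and in particular for $T$.

\emph{Step 2: the constant.} Average \eqref{edge} over the event \eqref{good}, and set $\Xi=0$ off that event. Because $\alpha>1$, \eqref{average} shows that for small $\eta_0$ the averaged remainder and the probability that \eqref{good} fails are $o(\delta)$. It remains to show that $\E\Xi/\delta\to\kappa_0$.

Put $S_t=a^{-1}\sum_{j<t}\epsilon_j$, $M_1=n^{-1}\sum S_t$ and $M_2=n^{-1}\sum S_t^2=\delta^2|K\epsilon|^2$. Since $y^Tz=\{(\sum z_t)^2-V\}/(2n)$, on the event \eqref{good}
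$$\frac\Xi\delta=\frac{\kappa_n}{2\sigma}\,(VW)^{3/2}\,\frac{M_1^2-M_2/n}{M_2^{3/2}}.$$
Here $VW\to1$ in probability, and $(M_1,M_2)$ converges in law to $(\int S,\int S^2)$. Moreover, $|y^Tz|\le V$ gives $(\Xi/\delta)^2\le C\min(M_2^{-1},\delta^{-2})$. Repeat the proof of \eqref{blocks} without conditioning on $\cB$ and with $j$ in place of $\ell$. This gives $P(M_2\le j^{-C})\le(95/96)^j$ for $j_0\le j\le\ell$. Hence $\E(\Xi/\delta)^2$ is bounded, so $\E\Xi/\delta\to\kappa_0<\infty$. Finally $\kappa_0>0$, because $\int S$ is a nondegenerate stable variable. This proves (i) for $p=1$.

\emph{Step 3: the roots $1$ and $-1$.} For $\phi(z)=1-z^2$, the columns of $Z(0)$ span the same space as the vectors
$$x_t^\pm=X_{t-1}\pm X_{t-2}=\sum_{j<t}(\pm1)^{t-1-j}\epsilon_j.$$
By \eqref{adm} and Lemma \ref{basic}(ii), $\max_t|x_t^\pm|\prec\lambda|x^\pm|$ and $\psi(\epsilon)^Tx^\pm\prec|x^\pm|$. By \eqref{small}, $a\sqrt n\prec|x^\pm|$. Also $\max_{j<n}r_j\le2\max_t|x_t^\pm|$. Splitting $X_{n-1}=\epsilon_{n-1}+\epsilon_{n-3}+\cdots$ into its terms on and off $\cB$, we get
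$$X_{n-1}\prec a+\max_{j<n}r_j\prec\lambda\min(|x^+|,|x^-|).$$
The inner product of $x^+$ and $x^-$ telescopes to $X_{n-1}^2$, so the cosine of the angle between them is $\Op(\lambda^2)$. Up to $\Op(\lambda)$, $\sigma T$ is the inner product of $\psi(\epsilon)$ with the unit vector along the component of $x^+$ orthogonal to $x^-$. Hence $T=\psi(\epsilon)^Tx^+/(\sigma|x^+|)+\Op(\lambda)$. This is within $\Op(\lambda)$ of the variable $T_0$ of Step 1, so (i) holds for this model as well.

\emph{Step 4: the $m$ out of $n$ bootstrap.} Return to the fixed law $\mathcal L$, and let $\hat Q$ be the function associated with $\hat{\mathcal L}$. For $\eta>0$, let $\mathcal E_n(\eta)$ be the event that $|\hat\theta|\le\delta_n^{1/2}$, that the L\'evy distance between $\hat{\mathcal L}$ and $\mathcal L$ is at most $\eta$, and that $|\hat Q/Q-1|\le\eta$ on $[1,a_m/\eta]$. We claim that its complement has probability $o(\delta_n)$.

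By Lemma \ref{linear} and \eqref{average}, outside an event of probability $o(\delta_n)$ we have $|\hat\theta|\le\delta_n^{1/2}$ and $\max_t|e_t-\epsilon_t|\le\delta_n^{\eta_0/2}$. Replacing $e_t$ by $\epsilon_t$ then changes $\hat Q(x)^{1/2}$ by $o(1)/x$, while $x^2Q(x)\ge Q(1)$ for $x\ge1$. So it suffices to treat the true innovations. The L\'evy distance is controlled by the Dvoretzky--Kiefer--Wolfowitz inequality. For each $x\le a_m/\eta$, Bernstein's inequality bounds the probability of a fixed relative error in $\hat Q(x)$ by $2e^{-n/(Cm)}$, which is smaller than every power of $n$. A fine geometric grid of $O(\log n)$ points suffices, since $Q(x)$ is nonincreasing and $x^2Q(x)$ is nondecreasing, and likewise for $\hat Q$. This proves the claim. It remains true for some sequence $\eta_n\to0$.

Along any sequence of samples in $\mathcal E_n(\eta_n)$, the laws $\hat{\mathcal L}$ satisfy \eqref{array} with sample size $m$. By the definition of $\Gamma$, the local parameter of $\hat\phi$ at sample size $m$ has norm at most $|\hat\theta|\le\delta_m^{1/2}$. Averaging \eqref{lip} shows that generating the bootstrap series with $\phi$ instead of $\hat\phi$ changes the distribution function of its statistic by $o(\delta_m)$. Part (i) for arrays therefore gives
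$$\hat C^{(m)}=x_\gamma-\kappa_0\delta_m+o(\delta_m)$$
uniformly on $\mathcal E_n(\eta_n)$. Since $\alpha<2$, regular variation gives $\delta_n=o(\delta_m)$. Applying (i) to the original series proves (ii). \qed

\bigskip
For $1<\alpha\le2$, Theorem \ref{lower} shows that the bound \eqref{m3} with $k=0$ is sharp up to the factor $\delta_n^{-\eta}$. For every $k\ge1$ that bound is $o(\delta_n)$ when $\eta$ is small, so the sign bootstrap is a strict refinement. The nearly root-$n$ rate is reached by the single bootstrap for $\alpha\le4/3$, by the double bootstrap for $\alpha\le3/2$, and by finitely many levels for every $\alpha<2$. We do not claim that the term $n^{-1/2}$ is optimal for $k\ge1$.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basawa, I.V., Mallik, A.K., McCormick, W.P., Reeves, J.H. and Taylor, R.L. (1991). Bootstrapping unstable first-order autoregressive processes. \emph{Annals of Statistics}, 19, 1098--1101.
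\item Bentkus, V., G\"otze, F. and van Zwet, W.R. (1997). An Edgeworth expansion for symmetric statistics. \emph{Annals of Statistics}, 25, 851--896.
\item Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika}, 74, 457--468.
\item Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica}, 88, 2547--2574.
\item Cavaliere, G., Georgiev, I. and Taylor, A.M.R. (2016). Sieve-based inference for infinite-variance linear processes. \emph{Annals of Statistics}, 44, 1467--1494.
\item Cavaliere, G., Georgiev, I. and Taylor, A.M.R. (2018). Unit root inference for non-stationary linear processes driven by infinite variance innovations. \emph{Econometric Theory}, 34, 302--348.
\item Davis, R.A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Processes and Their Applications}, 40, 145--180.
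\item Davis, R.A. and Wu, W. (1997). Bootstrapping M-estimates in regression and autoregression with infinite variance. \emph{Statistica Sinica}, 7, 1135--1154.
\item Erd\H os, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e}, 14, 1837--1926.
\item Hall, P. and Martin, M.A. (1988). On bootstrap resampling and iteration. \emph{Biometrika}, 75, 661--671.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canadian Journal of Statistics}, 17, 261--278.
\item LePage, R. (1992). Bootstrapping signs. In \emph{Exploring the Limits of Bootstrap} (R. LePage and L. Billard, eds.). Wiley.
\item Moreno, M. and Romo, J. (2012). Unit root bootstrap tests under infinite variance. \emph{Journal of Time Series Analysis}, 33, 32--47.
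\item Park, J.Y. (2003). Bootstrap unit root tests. \emph{Econometrica}, 71, 1845--1895.
\item Petrov, V.V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M.I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proceedings of the 31st Conference on Learning Theory}, 439--473.
\item Sohrabi, M. and Zarepour, M. (2015). Asymptotic theory for M-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.
\item Sohrabi, M. and Zarepour, M. (2016). A note on bootstrapping M-estimates from unstable AR(2) process with infinite variance innovations. arXiv:1603.02665.
\item Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25, 790--809.
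\item Tur\'an, P. (1984). \emph{On a New Method of Analysis and Its Applications}. Wiley.
\end{list}
\end{document}
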